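# THE EXACT LIMIT OF SAMPLED SUBDIFFERENTIALS FOR LIPSCHITZ LOSSES WITH ABSOLUTELY CONTINUOUS RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit of the Clarke subdifferentials of sample averages of a loss $u(Tx-\zeta)$, where $u$ is an arbitrary Lipschitz function, $T$ is an integrable random matrix, and $\zeta$ has a density given $T$. At each fixed point, with probability one, Clarke's sum rule is an equality for every sample size, although no regularity is assumed. The subdifferentials therefore converge, pointwise and graphically, to the expected subdifferential, which may be much larger than the gradient of the expected loss. When $T$ is bounded and has full row rank, the limit is that gradient everywhere if and only if $u$ is primal, i.e., strictly differentiable almost everywhere. The same condition is then necessary and sufficient for almost everywhere convergence of gradients under all approximations converging in distribution. It is also necessary and sufficient for limits of sampled local minimizers to be stationary under every $C^1$ first-stage cost. For such losses, this answers two questions of Birge and Qi. We also answer their question on gradients for all integrands that are continuous in the random vector and uniformly Lipschitz in the decision.

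**Keywords:** subdifferential, sum rule, sample average, primal function, stochastic programming.

## Section 1. Introduction

The objective of a stochastic program and its approximations have the form

$$E_f(x)=\int f(x,\xi)P(d\xi),\qquad E_f^\nu(x)=\int f(x,\xi)P_\nu(d\xi), \tag{1.1}$$

where

- $P$ and $P_\nu$ are probability measures on a closed set $\Xi\subseteq\Re^N$, and $P_\nu$ converges in distribution to $P$,
- $f:D\times\Xi\to\Re$ is Borel measurable, with $D\subseteq\Re^n$ open and convex,
- $f(\cdot,\xi)$ is Lipschitz with a $P$-integrable constant $L(\xi)$.

Only differences of values matter below. We therefore subtract $f(x^0,\xi)$ tacitly in (1.1), for a fixed $x^0$, and need no further moment condition.

Let $\partial$ denote the Clarke subdifferential in $x$. Birge and Qi [2] asked when $\partial E_f^\nu(x)$ converges to $\partial E_f(x)$, and when $\nabla E_f^\nu$ converges to $\nabla E_f$ almost everywhere. They gave sufficient conditions in four cases: convex integrands, piecewise smooth integrands, densities converging in $L^1$, and the *loss functions*

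$$f(x,\xi)=u(Tx-\zeta),\qquad \xi=(T,\zeta), \tag{1.2}$$

which arise in recourse problems. In the last case they used Qi's notion [10] of a *primal* function, one whose subdifferential is a singleton almost everywhere. Such functions are called essentially smooth in [3]. Birge and Qi also showed that gradients of their continuous approximations converge without this hypothesis.

Most later work concerns the empirical measures of an independent sample $\xi_1,\xi_2,\dots$. It starts from the inclusions

$$\partial E_f^\nu(x)\subseteq S^\nu(x):=\frac1\nu\sum_{i=1}^\nu\partial f(x,\xi_i),\qquad \partial E_f(x)\subseteq S(x):=\int\partial f(x,\xi)P(d\xi). \tag{1.3}$$

The map $S^\nu$ converges to $S$ pointwise [1] and graphically [14] [9]; see [8] for other perturbations of the measure. For regular integrands the inclusions are equalities, and rates are known in weakly convex cases [6] [11]. Without regularity, (1.3) only bounds the limit of $\partial E_f^\nu$ from above. Uniform convergence to $\partial E_f$ is known when $\partial f(x,\xi)$ is almost surely a singleton at each $x$ [13], and under the topological or model-theoretic conditions of Tian and Royset [19]. Those authors also constructed integrands for which convergence fails [18]. These results leave open what the limit is for a general loss, and exactly which losses give the correct limit.

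Our main result is that the first inclusion in (1.3) is almost surely an equality for *every* Lipschitz loss, provided that $\zeta$ has a density given $T$. The limit is therefore $S$, however large the gap in the second inclusion. In Sections 2 and 3 we prove this for a wider class of integrands, and show that in this class $S=\partial E_f$ exactly when almost every $f(\cdot,\xi)$ is primal. Section 4 answers the question on gradients for integrands that are continuous in $\xi$ and have constant $L$. Section 5 treats loss functions. Section 6 shows that the familiar weak stationarity condition, based on $S$, describes exactly what small sampled subgradients can certify.

The closest precedents that we know lie outside optimization. Talagrand [16] showed, under a set-theoretic hypothesis, that a bounded measurable function on a compact group has scalarly measurable translates exactly when it has an almost everywhere continuous version. Together with his work on Glivenko–Cantelli classes [17], this anticipates the necessity of primality for *uniform* convergence in one variable. Simon [15] proved that a closed set whose translates have finite VC dimension has a null boundary. Our Lemma 2.1 is a probabilistic relative of these results and of Smítal's lemma [7], by which the sum of a dense set and a set of positive measure has full measure. What we add is the exact sum rule at a single point and a finite sample size, the value of the limit, and the resulting characterizations. Their sufficiency parts use standard arguments.

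## Section 2. An Exact Sum Rule

We write $\lambda$ for Lebesgue measure, $\mathbb B$ for the closed unit ball, and $\operatorname{ext}C$ for the set of extreme points of $C$. Convergence and continuity of compact sets refer to the Hausdorff distance $d$. A *rational ball* is an open ball with rational center and radius. Probability spaces are taken complete.

We use the following facts about Lipschitz functions from Clarke [5].

- The support function $g^\circ(x;h)$ of $\partial g(x)$ is upper semicontinuous in $(x,h)$ (2.1.1).
- The subdifferential of a sum is contained in the sum of the subdifferentials (2.3.3).
- If $w$ is $C^1$ with Jacobian $J$, then $\partial(u\circ w)(x)\subseteq J(x)^\top\partial u(w(x))$, with equality when $J(x)$ is onto (2.3.10).
- The set $\partial g(x)$ is the convex hull of the limits of gradients at points tending to $x$ outside any given null set (2.5.1).

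The *essential closure* $A^*$ of a measurable set $A\subseteq D$ consists of the $x\in D$ such that $\lambda(A\cap U)>0$ for every neighborhood $U$ of $x$. Define

$$\partial_e g(x):=\{v:\ x\in\{\nabla g\in O\}^*\text{ for every open }O\ni v\}.$$

This map has a closed graph, and its values consist of limits of gradients. Since $A\setminus A^*$ is always null, $\nabla g(y)\in\partial_e g(y)$ for almost every $y$. The last fact above now gives

$$\partial g(x)=\operatorname{conv}\partial_e g(x),\qquad \operatorname{ext}\partial g(x)\subseteq\partial_e g(x). \tag{2.1}$$

If a random set $A(\omega)$ has a measurable graph, so does $A(\omega)^*$, by Fubini's theorem applied on rational balls. It follows that $f^\circ(x,\xi;h)$ is Borel measurable. The set $S(x)$ in (1.3) is the compact convex set with support function

$$s(x;h)=\int f^\circ(x,\xi;h)P(d\xi).$$

Two sets can accumulate at a point without meeting. The following lemma gives conditions under which two independent random sets cannot.

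**Lemma 2.1** *Let $(\Omega,Q)$ and $(\Omega',Q')$ be probability spaces, and let $x\in D$. Suppose that*

(i) *$A(\omega)=\{y:Z(y,\omega)>0\}$, where $Z:D\times\Omega\to[0,1]$ is measurable and $y\mapsto Z(y,\cdot)\in L^1(Q)$ is continuous at almost every $y$;*

(ii) *$B(\omega')\subseteq D$ has a measurable graph, and $H\subseteq\Omega'$ is an event such that*

$$\lim_{y\to x}Q'\{\omega'\in H:\ y\notin B(\omega')^*\}=0.$$

*Then $x\in(A(\omega)\cap B(\omega'))^*$ for $Q\times Q'$-almost every $(\omega,\omega')$ such that $x\in A(\omega)^*$ and $\omega'\in H$.*

Proof:

Fix a rational ball $U$ with $x\in U\subseteq D$. We first show that, almost surely,

$$\lambda(U\cap A\cap B)=0\quad\Longrightarrow\quad\lambda(U\cap A\cap B^*)=0. \tag{2.2}$$

Fix $\omega'$. Let $M$ be the set of $\omega$ for which the left side holds, and put

$$\psi(y)=\int_M Z(y,\omega)Q(d\omega).$$

By Fubini's theorem, $\psi=0$ almost everywhere on $U\cap B$. Thus every point of $U\cap B^*$ is a limit of zeros of $\psi$. By (i), $\psi$ is continuous almost everywhere, so $\psi=0$ almost everywhere on $U\cap B^*$. Fubini's theorem now gives the right side of (2.2) for almost every $\omega\in M$.

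Next fix $\omega$ with $x\in A(\omega)^*$, and let $M'$ be the set of $\omega'\in H$ for which $\lambda(U\cap A\cap B^*)=0$. By Fubini's theorem,

$$Q'\{\omega'\in M':\ y\in B(\omega')^*\}=0$$

for almost every $y\in U\cap A$. There are such points $y$ arbitrarily close to $x$, and for each of them

$$Q'(M')\le Q'\{\omega'\in H:\ y\notin B(\omega')^*\}.$$

Hence $Q'(M')=0$ by (ii).

Almost surely, then, $x\in A^*$ and $\omega'\in H$ imply $\lambda(U\cap A\cap B^*)>0$. By (2.2) they imply $\lambda(U\cap A\cap B)>0$. There are only countably many balls $U$, so the proof is complete. ∎

A *gradient field* of $f$ is a Borel map $G$ such that $\|G(x,\xi)\|\le L(\xi)$ and $G=\nabla_xf$ almost everywhere for $\lambda\times P$.

**Theorem 2.2** *Let $f_1,\dots,f_k$ be integrands as in Section 1, with independent random vectors $\xi_1,\dots,\xi_k$, not necessarily identically distributed. Let $x\in D$. Suppose that*

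(i) *each $f_i$ has a gradient field $G_i$ such that $y\mapsto G_i(y,\xi_i)$ is continuous in $L^1$ at almost every $y\in D$;*

(ii) *for $i\ge2$, the map $y\mapsto E\{\partial f_i(y,\xi_i)\}$ is continuous at $x$.*

*Then, with probability one, $g=\sum_i f_i(\cdot,\xi_i)$ satisfies*

(a) $\sum_i\operatorname{ext}\partial f_i(x,\xi_i)\subseteq\partial_e g(x)$;

(b) $\partial g(x)=\sum_i\partial f_i(x,\xi_i)$.

Proof:

We prove (a) by induction. For $k=1$ it is (2.1). Let $k\ge2$, and write $C(y)=\partial f_k(y,\xi_k)$.

We claim that $C(y)\to C(x)$ in probability as $y\to x$. Fix $h$ and put

$$\Delta(y)=f_k^\circ(y,\xi_k;h)-f_k^\circ(x,\xi_k;h).$$

Upper semicontinuity and dominated convergence give $E\{\Delta(y)_+\}\to0$, while (ii) gives $E\{\Delta(y)\}\to0$. Thus $E|\Delta(y)|\to0$. These support functions are Lipschitz in $h$ with an integrable constant, so the claim follows by taking finite nets of directions.

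Let $O$ and $O'$ be rational balls in $\Re^n$. Let $\mathcal O$ be the family of compact convex sets having an extreme point in $O'$. This family is open. Indeed, if $C_j\to C$ and $C_j\notin\mathcal O$, then $C_j=\operatorname{conv}(C_j\setminus O')$. Carathéodory's theorem gives $C=\operatorname{conv}(C\setminus O')$, so $C\notin\mathcal O$.

Put $\tilde g=\sum_{i<k}f_i(\cdot,\xi_i)$ and $\tilde G=\sum_{i<k}G_i(\cdot,\xi_i)$. We apply Lemma 2.1 with $\omega=(\xi_1,\dots,\xi_{k-1})$, $\omega'=\xi_k$, and

$$Z=\min\{1,\operatorname{dist}(\tilde G,\Re^n\setminus O)\},\qquad B=\{y:\nabla_xf_k(y,\xi_k)\in O'\},\qquad H=\{C(x)\in\mathcal O\}.$$

Its first condition follows from (i). By (2.1), $C(y)\in\mathcal O$ implies $y\in B^*$. Its second condition therefore follows from the claim and the openness of $\mathcal O$.

With probability one, the conclusion of the lemma holds for all pairs $O,O'$. Take $v\in\partial_e\tilde g(x)$ and $v'\in\operatorname{ext}C(x)$. Whenever $v\in O$ and $v'\in O'$, we obtain

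$$x\in\{\nabla g\in O+O'\}^*.$$

Hence $v+v'\in\partial_e g(x)$, and the induction hypothesis gives (a).

Taking convex hulls in (a) gives one inclusion in (b). The other is Clarke's sum rule. ∎

Remark: Condition (ii) is not imposed on $f_1$. Thus $f_1$ may be any deterministic primal function, such as a convex first-stage cost, with $G_1$ a Borel selection of its subdifferential. Neither condition can be deleted. Let $\xi=\pm1$ with equal probabilities, and let $f(x,\xi)=\xi u(x)$ on $\Re$. Two summands then cancel with probability $1/2$, and (b) fails at $0$ in both of the following cases. If $u(x)=|x|$, only (ii) is violated. If $\partial u\equiv[-1,1]$, as in [4], only (i) is violated. ∎

## Section 3. Empirical Measures

In this section $P_\nu$ is the empirical measure of the first $\nu$ terms of an independent sample from $P$. We call $f$ *mean-continuous* if

- it has a gradient field $G$ for which $x\mapsto G(x,\cdot)$ is continuous from $D$ to $L^1(P)$, and
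- $S$ is continuous on $D$.

Section 5 shows that these conditions can follow from the distribution alone. For a mean-continuous integrand, $\nabla E_f$ agrees almost everywhere with the continuous function $\int G(\cdot,\xi)P(d\xi)$. Hence $E_f$ is $C^1$. Also $\nabla E_f(x)\in S(x)$ almost everywhere, and so everywhere.

**Theorem 3.1** *Suppose that $f$ is mean-continuous. Then*

(a) *for each $x\in D$, with probability one, $\partial E_f^\nu(x)=S^\nu(x)$ for all $\nu$, and*

$$\lim_{\nu\to\infty}\partial E_f^\nu(x)=\lim_{\nu\to\infty}\partial_eE_f^\nu(x)=S(x);$$

(b) *with probability one, the graphs of $\partial E_f^\nu$ and of $\nabla E_f^\nu$ converge to the graph of $S$. That is, if $v^\nu\in\partial E_f^\nu(x^\nu)$ and $(x^\nu,v^\nu)\to(x,v)\in D\times\Re^n$ along a subsequence, then $v\in S(x)$. Conversely, for every $x\in D$ and $v\in S(x)$ there are $x^\nu\to x$ such that $\nabla E_f^\nu(x^\nu)$ exists and tends to $v$.*

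Proof:

(a). The equality is Theorem 2.2(b). Let $s^\nu(x;\cdot)$ be the support function of $S^\nu(x)$. The strong law of large numbers, applied to $s^\nu(x;h)$ for rational $h$ and to $L(\xi_i)$, gives $S^\nu(x)\to S(x)$.

By the Shapley–Folkman lemma, a point of a sum of compact convex sets in $\Re^n$ is a sum of points of those sets, all but at most $n$ of them extreme. Theorem 2.2(a) therefore gives

$$d(\partial_eE_f^\nu(x),S^\nu(x))\le\frac{2n}{\nu}\max_{i\le\nu}L(\xi_i).$$

The right side tends to zero almost surely, because $L$ is integrable.

(b). Let $X\subseteq D$ be compact and $\epsilon>0$. By upper semicontinuity of $f^\circ$, dominated convergence and continuity of $s$, each point of $X\times\mathbb B$ has a neighborhood $V$ with

$$\int\sup_{(y,h)\in V}f^\circ(y,\xi;h)\,P(d\xi)\le\inf_V s+\epsilon.$$

Take a finite subcover and apply the strong law to each of these suprema. Since $\epsilon$ is arbitrary, with probability one

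$$\limsup_{\nu\to\infty}\ \sup_{X\times\mathbb B}\,(s^\nu-s)\le0. \tag{3.1}$$

Exhausting $D$ by compact sets and using (1.3), we obtain the first assertion.

For the second, work on the event that (a) holds at all rational points. Given $v\in S(x)$ and $\epsilon>0$, choose a rational $y$ with $\|y-x\|<\epsilon$ and $d(S(y),S(x))<\epsilon$. For all large $\nu$, the set $\partial_eE_f^\nu(y)$ contains a point within $2\epsilon$ of $v$. That point is a limit of gradients of $E_f^\nu$ at points tending to $y$. Thus the distance from $(x,v)$ to the graph of $\nabla E_f^\nu$ tends to zero. ∎

The limiting subdifferential lies between $\partial_e$ and $\partial$, so it has the same limit. The size of the limit is therefore not caused by the convex hull in Clarke's construction.

**Corollary 3.2** *Suppose that $f$ is mean-continuous. The following statements are equivalent:*

(a) *$f(\cdot,\xi)$ is primal on $D$ for almost every $\xi$;*

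(b) *$S(x)=\{\nabla E_f(x)\}$ for all $x\in D$;*

(c) *with probability one, $\partial E_f^\nu\to\partial E_f$ uniformly on compact subsets of $D$;*

(d) *for each $x$ in some dense subset of $D$, $\partial E_f^\nu(x)\to\partial E_f(x)$ with positive probability.*

Proof:

The width $s(x;h)+s(x;-h)$ of $S(x)$ is the expected width of $\partial f(x,\xi)$. Hence $S(x)$ is a singleton if and only if $\partial f(x,\xi)$ is almost surely a singleton. By Fubini's theorem, (a) holds if and only if $S$ is single-valued almost everywhere. Since $S$ is continuous, this is equivalent to (b).

Statement (b) implies (c) by (3.1), and (c) implies (d). Under (d), Theorem 3.1(a) shows that $S=\{\nabla E_f\}$ on a dense set, which gives (b). ∎

For mean-continuous integrands, the sufficient condition of Shapiro [13] is thus also necessary, even for pointwise convergence.

## Section 4. Convergence in Distribution

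We turn to the question on gradients, for arbitrary approximating measures. Rudin's example [12] of almost everywhere divergent Riemann sums indicates that some condition on the integrand is needed. We identify that condition. Mean-continuity is not assumed in this section.

Let $\Xi_0$ be any countable dense subset of $\Xi$. Let $D_0$ be the set of points at which all the functions $f(\cdot,\eta)$, $\eta\in\Xi_0$, are differentiable. It has full measure in $D$. For $x\in D_0$ define

$$\Gamma(x,\xi)=\{\lim_j\nabla_xf(x,\eta_j):\ \eta_j\in\Xi_0,\ \eta_j\to\xi\},\qquad W(x)=\int\operatorname{conv}\Gamma(x,\xi)P(d\xi).$$

**Theorem 4.1** *Suppose that*

(i) *$f(x,\cdot)$ is continuous on $\Xi$ for each $x\in D$;*

(ii) *the Lipschitz constant $L$ does not depend on $\xi$.*

*Then*

(a) *if $P_\nu\to P$ in distribution, then for almost every $x$ all cluster points of $\nabla E_f^\nu(x)$ lie in $W(x)$;*

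(b) *there are finitely supported $P_\nu\to P$ such that, for almost every $x$, the set of these cluster points is exactly $W(x)$;*

(c) *$\nabla E_f^\nu\to\nabla E_f$ almost everywhere for every sequence $P_\nu\to P$ if and only if $\Gamma(x,\xi)$ is a singleton for $\lambda\times P$-almost every $(x,\xi)$.*

Proof:

(a). Let $\gamma(x,\xi;h)$ be the support function of $\Gamma(x,\xi)$. For fixed $h$ it is bounded, Borel measurable, and upper semicontinuous in $\xi$.

Fix $\xi$ and take $\eta_j\to\xi$ in $\Xi_0$. The functions $f(\cdot,\eta_j)$ converge locally uniformly to $f(\cdot,\xi)$, so their gradients converge weak\* in $L^\infty$. Fatou's lemma on bounded Borel sets gives

$$\langle\nabla_xf(x,\xi),h\rangle\le\gamma(x,\xi;h)\quad\text{for almost every }x.$$

Apply Fubini's theorem and dominated convergence to each $P_\nu$. For almost every $x$, all $\nu$ and all rational $h$, we get

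$$\langle\nabla E_f^\nu(x),h\rangle=\int\langle\nabla_xf(x,\xi),h\rangle P_\nu(d\xi)\le\int\gamma(x,\xi;h)P_\nu(d\xi).$$

By the portmanteau theorem, the upper limit of the right side is at most $\int\gamma(x,\xi;h)P(d\xi)$. This proves (a).

(b). Let $\mathcal P_k$ be the countable set of probability measures with finite support in $\Xi_0$, rational weights, and bounded-Lipschitz distance less than $1/k$ from $P$. For $x\in D_0$, let $R_k(x)$ be the closure of

$$\Big\{\int\nabla_xf(x,\eta)Q(d\eta):\ Q\in\mathcal P_k\Big\}.$$

It is convex, because $\mathcal P_k$ is closed under rational convex combinations.

Given $h$ and $\epsilon>0$, send each $\xi$ to the first $\eta$ in an enumeration of $\Xi_0$ such that

$$\|\eta-\xi\|<\frac1{2k},\qquad\langle\nabla_xf(x,\eta),h\rangle>\gamma(x,\xi;h)-\epsilon.$$

The image of $P$ under this map is a total variation limit of members of $\mathcal P_k$. Comparing support functions, we obtain $W(x)\subseteq R_k(x)$.

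Enumerate $\mathcal P_k$. Since $W(x)$ is compact, it lies within $1/k$ of the gradients produced by some finite initial segment. Choose one nonempty segment that serves all $x\in D_0\cap k\mathbb B$ outside a set of measure at most $2^{-k}$. List these segments consecutively for $k=1,2,\dots$. The resulting sequence converges to $P$. By the Borel–Cantelli lemma and (a), it has the property in (b).

(c). Taking $P_\nu=P$ in (a) gives $\nabla E_f(x)\in W(x)$ almost everywhere. Moreover, $W(x)$ is a singleton if and only if $\Gamma(x,\xi)$ is almost surely a singleton. The conclusion now follows from (a) and (b). ∎

For convex integrands, $\Gamma(x,\xi)\subseteq\partial f(x,\xi)$. For the piecewise smooth integrands of [2], $\Gamma$ is a singleton inside each piece. Under (i) and (ii), both classes therefore meet the criterion in (c).

## Section 5. Loss Functions

We first verify mean-continuity. Case (A) below includes (1.2) when $u$ is Lipschitz, $E\|T\|<\infty$ and $\zeta$ has a density given $T$, whatever the rank of $T$. It also includes an arbitrary integrand on $\Re^n$ with a random shift of its argument. Case (B) allows a nonlinear inner map.

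**Proposition 5.1** *An integrand as in Section 1 is mean-continuous in each of the following cases:*

(A) *$\xi=(\omega,\zeta)$ and $f(x,\xi)=u(T(\omega)x-\zeta,\omega)$, where $u$ and $T$ are Borel, $u(\cdot,\omega)$ is Lipschitz on $\Re^m$, and $\zeta$ has a conditional density given $\omega$;*

(B) *$f(x,\xi)=u(w(x,\xi))$, where $u$ is Lipschitz on $\Re^m$, $w$ is Borel and $C^1$ in $x$, its Jacobian $J(x,\xi)$ has rank $m$, and $w(x,\xi)$ has a density which depends continuously on $x$ in $L^1(\Re^m)$.*

Proof:

Suppose that random vectors $Y_y$ tend to $Y_x$ almost surely as $y\to x$, and that their laws converge in total variation. Then

$$\Psi(Y_y)\to\Psi(Y_x)\ \text{ in probability, for every Borel function }\Psi. \tag{5.1}$$

Indeed, by Lusin's theorem $\Psi$ agrees with a continuous function outside a set that has small probability for $Y_x$. That set also has small probability for $Y_y$ when $y$ is near $x$.

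Let $G=\nabla_xf$ where this gradient exists, and $G=0$ elsewhere.

In case (A), take $Y_y=(\omega,T(\omega)y-\zeta)$. Its law is continuous in total variation, by continuity of translation in $L^1$ and dominated convergence over $\omega$. Both $G(y,\xi)$ and $f^\circ(y,\xi;h)$ are Borel functions of $Y_y$, and these functions do not depend on $y$.

In case (B), take $Y_y=w(y,\xi)$. By (5.1), $\nabla u(Y_y)$ and each $u^\circ(Y_y;k)$, $k\in\Re^m$, are continuous in probability. Hence so is $\partial u(Y_y)$. For each $y$, almost surely, $G=J^\top\nabla u(Y_y)$ and $\partial f=J^\top\partial u(Y_y)$.

In both cases $G(y,\xi)$ and $f^\circ(y,\xi;h)$ are continuous in probability. Domination by a multiple of $L(\xi)$ makes them continuous in $L^1$. ∎

Applying Theorem 2.2 with independent Gaussian shifts gives a statement without probability. *For any Lipschitz functions $u_1,\dots,u_k$ on $\Re^n$ and almost every $(z_1,\dots,z_k)$,*

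$$\partial\Big[\sum_{i=1}^ku_i(z_i+\cdot)\Big](0)=\sum_{i=1}^k\partial u_i(z_i).$$

We now answer both questions of [2] for losses with full row rank.

**Theorem 5.2** *Let $f$ be given by (1.2), with $D=\Re^n$. Suppose that*

(i) *$u$ is Lipschitz on $\Re^m$;*

(ii) *$\Xi=\mathcal T\times\Re^m$, where $\mathcal T$ is a compact set of matrices, and $T$ has rank $m$ almost surely;*

(iii) *$\zeta$ has a conditional density given $T$.*

*Then $E_f$ is $C^1$, and for empirical measures the conclusions of Theorem 3.1 hold with*

$$S(x)=E\{T^\top\partial u(Tx-\zeta)\}. \tag{5.2}$$

*Furthermore, the following statements are equivalent:*

(a) *$u$ is primal;*

(b) *for empirical measures and each $x$, $\partial E_f^\nu(x)\to\{\nabla E_f(x)\}$ with probability one;*

(c) *whenever $P_\nu\to P$ in distribution on $\Xi$, $\partial E_f^\nu\to\{\nabla E_f\}$ uniformly on compact sets;*

(d) *whenever $P_\nu\to P$ in distribution on $\Xi$, $\nabla E_f^\nu\to\nabla E_f$ almost everywhere.*

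Proof:

The first assertions follow from Proposition 5.1, Theorem 3.1 and the chain rule. If $T$ has rank $m$, then $T^\top$ is injective, and a Borel set is null exactly when its preimage under $x\mapsto Tx-\zeta$ is null. Thus $f(\cdot,\xi)$ is primal if and only if $u$ is. Corollary 3.2 gives the equivalence of (a) and (b).

Assume (a), and let $(x^\nu,h^\nu)\to(x,h)$ with $h^\nu\in\mathbb B$. Fatou's lemma and the chain rule give

$$(E_f^\nu)^\circ(x^\nu;h^\nu)\le\int u^\circ(Tx^\nu-\zeta;Th^\nu)P_\nu(d\xi).$$

The integrand is bounded and jointly upper semicontinuous in $(x,h,\xi)$. Apply the portmanteau theorem to the product of $P_\nu$ with the unit mass at $(x^\nu,h^\nu)$. The upper limit of the right side is at most $s(x;h)$, which equals $\langle\nabla E_f(x),h\rangle$ by Corollary 3.2. Compactness and continuity of $\nabla E_f$ give (c). Clearly (c) implies (d).

Assume (d). Let $\mathcal T_0$ be countable and dense in $\mathcal T$, and let $z_1,z_2,\dots$ be independent standard Gaussian vectors in $\Re^m$. Consider those sets $U\cap\{\nabla u\in O\}$, with $U$ and $O$ rational balls, that have positive measure. For fixed $x$, almost surely, every sequence $(T_0x-z_j)_j$ with $T_0\in\mathcal T_0$ visits all of these sets. By Fubini's theorem we can fix a dense sequence $(z_j)$ which has this property for almost every $x$.

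With $\Xi_0=\mathcal T_0\times\{z_j:j\ge1\}$, we then have

$$\Gamma(x,\xi)\supseteq T^\top\partial_eu(Tx-\zeta)$$

for almost every $x$ and all $\xi$. By Theorem 4.1(c), the right side is a singleton for almost every $(x,\xi)$. By (2.1) and the rank condition, $u$ is primal. ∎

Two examples show the size of the error. In both, $T=I$ and $\zeta$ is a standard Gaussian vector, so $E_f$ is infinitely differentiable.

First let $u$ be the distance to a Cantor set $C\subseteq\Re$ of positive measure. Then $\partial u=[-1,1]$ on $C$, while $u'=0$ almost everywhere on $C$. By (5.2), almost surely,

$$\lim_{\nu\to\infty}\partial E_f^\nu(x)=E_f'(x)+P\{x-\zeta\in C\}\,[-1,1].$$

Convergence to the derivative thus fails at each $x$.

Second, a generic nonexpansive function satisfies $\partial u\equiv\mathbb B$ [4]. For such a loss, apply Theorem 3.1(a) at rational points and use the closed graph of the subdifferential. With probability one, $\partial E_f^\nu(x)=\mathbb B$ for all $x$ and all $\nu$. Every point is then stationary for every sample problem.

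Shapiro and Xu [14] asked whether $S^\nu$ converges to $S$ uniformly, and [18] shows that it need not. For losses, Lemma 2.1 gives the exact condition.

**Theorem 5.3** *In the setting of Theorem 5.2, with empirical measures, the following statements are equivalent:*

(a) *the set-valued map $\partial u$ is continuous at almost every point;*

(b) *with probability one, $S^\nu\to S$ uniformly on compact sets;*

(c) *with probability one, $\partial E_f^\nu\to S$ uniformly on compact sets.*

Proof:

When $T$ has rank $m$, $\partial f(\cdot,\xi)$ is continuous at $x$ exactly when $\partial u$ is continuous at $Tx-\zeta$. By (iii) and Fubini's theorem, (a) is therefore equivalent to:

$$\text{for each }x,\ \ \partial f(\cdot,\xi)\text{ is almost surely continuous at }x. \tag{5.3}$$

Under (5.3), the proof of (3.1) applies to $-f^\circ$ as well, and gives (b).

Assume (b), and fix $x$ and $h$. Put $a_i(y)=f^\circ(y,\xi_i;h)$. For any function $a$, write $a_*(x)=\lim_{r\downarrow0}\inf_{\|y-x\|<r}a(y)$. We claim that, almost surely,

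$$(a_1+\dots+a_\nu)_*(x)\le\sum_{i=1}^\nu(a_i)_*(x). \tag{5.4}$$

Let $Y=a_1+\dots+a_{\nu-1}$. For rational $t,t'$, use Lemma 2.1 with

$$Z=\min\{1,(t-Y)_+\},\qquad B=\{a_\nu<t'\},\qquad H=\{(a_\nu)_*(x)<t'\}.$$

The sets $A=\{Y<t\}$ and $B$ are open, so their essential closures are their closures. Both $a_i(y)$ and $(a_i)_*(y)$ are Borel functions of $(T_i,T_iy-\zeta_i)$. By (5.1) they are continuous in probability, which gives both conditions of the lemma. Almost surely, then, $Y_*(x)<t$ and $(a_\nu)_*(x)<t'$ imply $(Y+a_\nu)_*(x)\le t+t'$. This proves (5.4) by induction.

Divide (5.4) by $\nu$. By (b) and continuity of $S$, the left side tends to $E\{a_1(x)\}$. The right side tends to $E\{(a_1)_*(x)\}$. Since $(a_1)_*\le a_1$, the two are almost surely equal at $x$. Thus $a_1$ is almost surely continuous there. Using all rational $h$, we obtain (5.3), and hence (a).

By (1.3) and (3.1), (c) implies (b). Conversely, under (b), Theorem 3.1(a) gives $S(x)\subseteq\partial E_f^\nu(x)+\epsilon_\nu\mathbb B$ at all rational points of any given ball, with $\epsilon_\nu\to0$. The inclusion extends to the whole ball, since $S$ is continuous and $\partial E_f^\nu$ is bounded with a closed graph. Together with (3.1), this gives (c). ∎

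Finally, among distributions without atoms, the density assumption cannot be weakened.

**Theorem 5.4** *Suppose that $f(x,\zeta)=u(x-\zeta)$ and that $\zeta$ has no atoms. Fix $x\in\Re^n$ and use empirical measures. Then $\partial E_f^\nu(x)\to S(x)$ almost surely for every Lipschitz $u$ if and only if $\zeta$ has a density.*

Proof:

Sufficiency is contained in Theorem 5.2. Suppose that the law $\mu$ of $w=x-\zeta$ has no density. Choose a compact null set $K$ with $\mu(K)>0$, and a sequence $k_j\in K$ which clusters at every point of $K$.

Draw $p_j$ independently and uniformly from $k_j+j^{-1}\mathbb B$, and put $M=K\cup\{p_1,p_2,\dots\}$. This set is compact. Almost surely, the $p_j$ are distinct and lie outside $K$, so each is isolated in $M$. For fixed $w\ne w'$, almost surely $w'-w+p_j\notin M$ for all $j$. Since $\mu$ has no atoms, Fubini's theorem lets us fix the $p_j$ so that this holds for $\mu\times\mu$-almost every $(w,w')$.

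Choose $r_j\downarrow0$ so that the balls $B_j=p_j+r_j\mathbb B$ are disjoint, miss $K$, and satisfy

$$(\mu\times\mu)\{\operatorname{dist}(w'-w+p_j,M)\le2r_j\}\le2^{-j}. \tag{5.5}$$

Let $\beta$ be a smooth radial function supported in $\mathbb B$ with $\max\|\nabla\beta\|=1$. Put

$$u(w)=\sum_jr_j\,\beta\big((w-p_j)/r_j\big).$$

Then $u$ is nonexpansive, it is smooth outside $K$, and $\partial u=\mathbb B$ on $K$. Hence $S(x)$ is a ball of radius $\mu(K)$.

Let $w,w'\in K$ be two of the sampled points. Suppose that $w+t\in B_j$ and $w'+t\in B_l$, with $j\le l$. Then the event in (5.5) occurs for the index $j$. Almost surely this happens for only finitely many $j$, and those balls have positive distance from $K$. Hence it cannot happen when $t$ is small enough.

Consequently, for fixed $\nu$ and almost every small $t$, at most one sampled point of $K$ contributes to $\nabla E_f^\nu(x+t)$. The points outside $K$ contribute terms that are continuous at $t=0$. So $\partial E_f^\nu(x)$ has diameter at most $2/\nu$ and cannot converge to $S(x)$. ∎

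## Section 6. Application in Algorithms

Consider minimizing $c+E_f$ over $D$, where the first-stage cost $c$ is $C^1$. A natural procedure, like the gradient method of [2], works on the $\nu$th approximation until it finds a point with

$$\operatorname{dist}\big(0,\partial(c+E_f^\nu)(x^\nu)\big)\le\epsilon_\nu, \tag{6.1}$$

and then refines the approximation. With empirical measures, the next theorem shows exactly what this test certifies. It also shows that requiring exact local minimizers need not give anything more.

**Theorem 6.1** *Suppose that $f$ is mean-continuous and that the $P_\nu$ are empirical measures. Then*

(a) *with probability one, for every $C^1$ function $c$, the cluster points in $D$ of sequences satisfying (6.1) for some $\epsilon_\nu\to0$ are exactly the solutions of $0\in\nabla c(x)+S(x)$;*

(b) *given $\bar x\in D$, $v\in S(\bar x)$ and $\delta>0$, there is a deterministic $C^1$ function $c$, with $\nabla c(\bar x)=-v$ and $\|\nabla c+v\|\le\delta$ everywhere, such that with probability one the functions $c+E_f^\nu$ have, for all large $\nu$, local minimizers $x^\nu\to\bar x$.*

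Proof:

Conclusion (a) follows at once from Theorem 3.1(b).

For (b), let $\phi(x)=\sum_{j=1}^n\sin^2(\pi x_j)$. Then $\|\nabla\phi\|\le\pi\sqrt n$ and $\nabla\phi(0)=0$. On each unit cube centered at an integer point, $\phi$ vanishes at the center and is at least $1$ on the boundary. Put

$$\alpha_k=\delta(20n)^{-k},\qquad\kappa_k=\frac{\alpha_k}{4\sqrt n}.$$

For numbers $r_k\in(0,1]$ to be chosen, define

$$c_0(x)=-\langle v,x\rangle,\qquad c_k(x)=c_{k-1}(x)+\alpha_kr_k\,\phi\big((x-\bar x)/r_k\big),\qquad c=\lim_kc_k.$$

Whatever the $r_k$ are, $c$ is $C^1$ and its gradient has the stated properties. Moreover, $\nabla c_k(\bar x)=-v$, and $c-c_k$ has Lipschitz constant at most $\pi\sqrt n\,\alpha_k/(20n-1)\le\kappa_k$.

Take $\rho>0$ with $\bar x+2\rho\mathbb B\subseteq D$. By Theorem 3.1(a), there are $\nu_1<\nu_2<\cdots$ such that, with probability at least $1-2^{-k}$,

$$\operatorname{dist}(v,\partial_eE_f^\nu(\bar x))<\kappa_k\quad\text{for all }\nu\ge\nu_k. \tag{6.2}$$

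Suppose that $r_1,\dots,r_{k-1}$ have been chosen. For $\nu_k\le\nu<\nu_{k+1}$, put $F_\nu=c_{k-1}+E_f^\nu$. On the event (6.2), each $F_\nu$ is differentiable at some $y\in\bar x+(\rho/k)\mathbb B$ with $\|\nabla F_\nu(y)\|<\kappa_k$. For all small $r$, therefore,

$$|F_\nu(z)-F_\nu(y)|\le\kappa_k\|z-y\|\quad\text{whenever }\|z-y\|\le\sqrt n\,r. \tag{6.3}$$

For $r\le\rho/(k\sqrt n)$, consider the event that each of these finitely many $F_\nu$ satisfies (6.3) at some $y\in\bar x+(\rho/k)\mathbb B$. It is measurable, because the condition is closed under uniform convergence of $F_\nu$. It increases as $r\downarrow0$. We can thus fix a deterministic $r_k\le\min\{1,\rho/(k\sqrt n)\}$ for which it has probability at least $1-2^{1-k}$.

On this event, take a cube of side $r_k$ which contains $y$ and has its center in $\bar x+r_k\mathbb Z^n$. On that cube, $F_\nu$ varies by at most $\alpha_kr_k/2$, and $c-c_k$ varies by at most $\alpha_kr_k/4$. The term $c_k-c_{k-1}$ is zero at the center and at least $\alpha_kr_k$ on the boundary. Hence $c+E_f^\nu$ attains its minimum over the cube at an interior point. This is a local minimizer within $2\rho/k$ of $\bar x$. The Borel–Cantelli lemma completes the proof. ∎

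**Corollary 6.2** *In the setting of Theorem 6.1, the following statements are equivalent:*

(a) *for every $C^1$ function $c$, with probability one, every cluster point in $D$ of local minimizers of $c+E_f^\nu$, as $\nu\to\infty$, is a stationary point of $c+E_f$;*

(b) *$f(\cdot,\xi)$ is primal for almost every $\xi$.*

*In the setting of Theorem 5.2, both hold if and only if $u$ is primal.*

Proof:

Under (b), Corollary 3.2 gives $S=\{\nabla E_f\}$, and Theorem 3.1(b) gives (a). If (b) fails, some $S(\bar x)$ contains a vector $v\ne\nabla E_f(\bar x)$. Theorem 6.1(b) then gives local minimizers converging to $\bar x$, although

$$\nabla(c+E_f)(\bar x)=\nabla E_f(\bar x)-v\ne0.$$

The last assertion follows from the first paragraph of the proof of Theorem 5.2. ∎

The cost constructed in Theorem 6.1(b) is only $C^1$, and we do not claim the same conclusion for linear costs.

These results separate sampling from the continuous approximations proposed in [2]. Let $T$ be fixed with full row rank, and let $\zeta$ have density $p$. If $p$ is replaced by densities $p_\nu$, the gradient error is at most $L\|p_\nu-p\|_1$ for every Lipschitz loss, as in the proof of Theorem 4.1 of [2]. If $p$ is replaced by a sample, the subdifferentials converge to the gradient at every point only for primal losses.
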